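# Exact Orders of Convergence of Half-Quadratic Minimization for Small Smoothing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study half-quadratic minimization of least squares cost functions with an $\ell_1$-type regularizer smoothed at scale $\varepsilon$. When the restored signal has an edge, the bounds of Nikolova and Ng on the root-convergence factor $\rho$ tend to one as $\varepsilon\to0$. We find the true order of $1-\rho$ for every fixed coercive problem, for a class of potentials whose curvature decays like a power. For $\sqrt{\varepsilon^2+t^2}$ and the multiplicative form, this order is $1$, $\varepsilon^{2/3}$, or $\varepsilon^2$, according to whether the unsmoothed problem has a unique nondegenerate minimizer, a unique degenerate minimizer, or several minimizers. For the additive form, if there is an edge, the orders are $\varepsilon$, $\varepsilon$, and $\varepsilon^3$. Rates of the same orders hold from any bounded set of starting points, after $O(\log(1/\varepsilon))$ iterations for the multiplicative form and immediately for the additive form. If there is an edge, reaching a fixed small accuracy takes order $\log(1/\varepsilon)$ iterations with the first form and order $1/\varepsilon$ with the second. For injective observation operators and almost all data, the $\varepsilon$-independent rate extends to isotropic total variation. All constants may depend on the problem, but not on $\varepsilon$.

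**Key words.** half-quadratic regularization, iteratively reweighted least squares, lagged diffusivity, root-convergence factor, total variation

**AMS subject classifications.** 65K10, 65F22, 90C25, 94A08

## 1. Introduction

A signal or image $x\in\mathbb R^n$ is often recovered from data $y\in\mathbb R^m$ by minimizing

$$
J_\varepsilon(x)=f(x)+\sum_{i=1}^r\phi_\varepsilon(g_i^Tx),\qquad f(x)=\beta^{-1}\|Ax-y\|^2,\qquad \phi_\varepsilon(t)=\varepsilon\phi(t/\varepsilon). \tag{1.1}
$$

Here $\beta>0$, and the $g_i^T$, usually finite differences, are the rows of a matrix $G$. Small values of $\varepsilon>0$ give sharp edges. Throughout the paper, $\ker A\cap\ker G=\{0\}$ and the following holds.

**(H1)** $\phi$ is even and $\mathcal C^2$, with $\phi(0)=0$ and $\phi'(+\infty)=1$. The function $\sigma(s)=\phi'(s)/s$ is nonincreasing on $(0,\infty)$, and $0<\phi''(s)\le C(1+|s|)^{-2}$.

We put $\sigma(0)=\phi''(0)$. Some statements also need the next condition.

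**(H2)** For some $a\ge1$, the function $(1+|s|)^{1+a}\phi''(s)$ lies between two positive constants.

The potentials $\sqrt{1+s^2}-1$ and $|s|-\log(1+|s|)$ satisfy both conditions, with $a=2$ and $a=1$, respectively. The potential $\log\cosh s$ satisfies (H1).

The multiplicative [8] and additive [9] forms of half-quadratic (HQ) minimization can both be written [14] as

$$
x^{(k+1)}=F(x^{(k)}),\qquad F(x)=x-H(x)^{-1}\nabla J_\varepsilon(x). \tag{1.2}
$$

With $M=2\beta^{-1}A^TA$ and $w_\varepsilon(t)=\varepsilon/\sigma(t/\varepsilon)$, their respective matrices are

$$
H_{\rm m}(x)=M+\sum_{i=1}^r\frac{g_ig_i^T}{w_\varepsilon(g_i^Tx)},\qquad H_{\rm a}=M+\frac{\phi''(0)}{\varepsilon}G^TG. \tag{1.3}
$$

The coefficient in $H_{\rm a}$ is the one recommended in [14]. Let $\hat x$ be the minimizer of $J_\varepsilon$. The root-convergence factors $\rho_{\rm m}$ and $\rho_{\rm a}$ of the two forms are the suprema over $x^{(0)}$ of $\limsup_k\|x^{(k)}-\hat x\|^{1/k}$.

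Nikolova and Ng [14, Theorems 2.3 and 3.1] gave upper bounds on both factors. In the presence of an edge, these bounds are $1-O(\varepsilon)$. Further local and global results on the two forms appear in [1]. The multiplicative form coincides with gradient linearization [13], and is also called lagged diffusivity or iteratively reweighted least squares. For fixed smoothing, linear convergence is proved in [4], bounds of order $1/(\varepsilon k)$ in [3], and an energy contraction for the $p$-Poisson problem in [6]. These estimates deteriorate as the smoothing vanishes.

Linear rates that survive this limit are known in sparse, robust, and low-rank recovery, both locally [5] and globally [11, 12, 17]. They require a null space or range space property, together with a rule for decreasing $\varepsilon$. As noted in [17], the global proofs there do not work with fixed $\varepsilon$. With no smoothing, the iteration can stop at a nonoptimal point [20].

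Our aim is to determine how the speed of (1.2) actually depends on $\varepsilon$, with no recovery condition. The answer is governed by

$$
J_0(x)=f(x)+\|Gx\|_1,\qquad J_0^*=\min J_0,\qquad X^*=\operatorname{argmin}J_0 .
$$

If $X^*=\{x^*\}$, let $Z=\{i:g_i^Tx^*=0\}$. We call $x^*$ *nondegenerate* if the directional derivative $J_0'(x^*;u)$ is positive whenever $g_i^Tu\ne0$ for some $i\in Z$. This is the usual strict complementarity condition. We say that the problem *has an edge* if $Gx\neq0$ on $X^*$. We prove that the exact orders are as follows.

| Case | Minimizers of $J_0$ | Order $\theta_{\rm m}$ of $1-\rho_{\rm m}$ | Order $\theta_{\rm a}$ of $1-\rho_{\rm a}$ |
|---|---|---|---|
| I | one, nondegenerate | $1$ | $\varepsilon$ |
| II | one, degenerate | $\varepsilon^{a/(a+1)}$ | $\varepsilon$ |
| III | more than one | $\varepsilon^a$ | $\varepsilon^{a+1}$ |

*Table 1.1. Rows II and III assume (H2). The last column assumes an edge.*

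Case II occurs only for $y$ in a finite union of hyperplanes (section 6.1), and case III is impossible if $A$ is injective. Thus, for injective $A$ and almost every $y$, the factor $\rho_{\rm m}$ stays away from one. We also compute its limit.

The harder part is to show that these rates take effect early. A single multiplicative step may decrease the cost by only $O(\varepsilon)$, even far from $X^*$. We prove that, for every $y$, the iterates nevertheless enter any fixed neighborhood of $X^*$ within $O(\log(1/\varepsilon))$ steps.

Several ingredients have precedents. Lemma 2.1 is a polyhedral error bound in the manner of [10, 19]. Strict complementarity also governs the Łojasiewicz exponents of Hadamard-parametrized $\ell_1$ problems [16], and Lemma 2.8 is an inequality of that type. Passage near saddle points in related sparse problems is studied in [18, 22]. Our proof of the logarithmic bound uses a standard Łojasiewicz sequence argument [2] and Widman's hole-filling device [21].

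**Organization of the paper.** Sections 2 and 3 treat the multiplicative and additive forms. Section 4 considers isotropic regularization and compares the two forms. Section 5 concludes, and the appendix contains two auxiliary proofs.

**Notations.** We fix an arbitrary closed ball $B$ centered at $0$, which contains the starting points. The symbols $\lesssim$, $\asymp$, and $O$ refer to all sufficiently small $\varepsilon$. Their constants may depend on $A,G,y,\beta,\phi,B$, and on a tolerance $\delta$ when one is given. We write

$$
L=\log(1/\varepsilon),\qquad \kappa=\varepsilon^{a/(a+1)},\qquad \hat t=G\hat x,\qquad \hat q_i=\phi_\varepsilon'(\hat t_i),\qquad \|u\|_H^2=u^THu .
$$

Note that $(\varepsilon/\kappa)^a=\kappa$. A subscript $Y\subset\{1,\dots,r\}$ selects rows or components.

## 2. The multiplicative form

### 2.1. Preliminary facts

Condition (H1) gives

$$
w_\varepsilon(t)\asymp\varepsilon+|t|,\qquad w_\varepsilon(t)\ge|t|,\qquad 0<\phi_\varepsilon''(t)\le\frac1{w_\varepsilon(t)}\le\frac{\phi''(0)}\varepsilon, \tag{2.1}
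$$

$$
0<1-|\phi_\varepsilon'(t)|\lesssim\frac{\varepsilon}{\varepsilon+|t|},\qquad 0\le|t|-\phi_\varepsilon(t)\lesssim\varepsilon\log(1+|t|/\varepsilon). \tag{2.2}
$$

Under (H2) we also have

$$
1-|\phi_\varepsilon'(t)|\asymp(\varepsilon+|t|)\phi_\varepsilon''(t)\asymp\Big(\frac{\varepsilon}{\varepsilon+|t|}\Big)^a. \tag{2.3}
$$

Since $\phi_\varepsilon(\sqrt{\cdot})$ is concave,

$$
\phi_\varepsilon(\tau)-\phi_\varepsilon(t)\le\frac{\tau^2-t^2}{2w_\varepsilon(t)}. \tag{2.4}
$$

As $H_{\rm a}\succeq H_{\rm m}(x)$, each form minimizes a quadratic majorant of $J_\varepsilon$ at every step. Hence, for both forms,

$$
J_\varepsilon(F(x))\le J_\varepsilon(x)-\tfrac12D(x),\qquad D(x):=\|F(x)-x\|^2_{H(x)}=\|\nabla J_\varepsilon(x)\|^2_{H(x)^{-1}}. \tag{2.5}
$$

REMARK 1. For $\varepsilon\le1$ we have $J_1\le J_\varepsilon\le J_0$. The compact convex set $\Omega=\{J_1\le\max_BJ_0\}$ therefore contains $X^*$, $\hat x$, and all iterates started in $B$. On $\Omega$, (2.2) gives $0\le J_0-J_\varepsilon\lesssim\varepsilon L$. In particular, $\operatorname{dist}(\hat x,X^*)\to0$.

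For fixed $\varepsilon$, (2.5) forces $\nabla J_\varepsilon(x^{(k)})\to0$, so $x^{(k)}\to\hat x$ from every starting point. Since $H$ is continuous and $\nabla J_\varepsilon(\hat x)=0$, the map $F$ has derivative $I-H(\hat x)^{-1}\nabla^2J_\varepsilon(\hat x)$ at $\hat x$. Its eigenvalues lie in $[0,1)$ by (2.1). The linear convergence theorem [15, 10.1.4] states that the root-convergence factor at a fixed point equals the spectral radius of the derivative there, if that radius is less than one. Thus, for both forms,

$$
1-\rho=\min_{u\ne0}\frac{u^T\nabla^2J_\varepsilon(\hat x)u}{u^TH(\hat x)u}. \tag{2.6}
$$

REMARK 2. Suppose that $X^*=\{x^*\}$, and put $h(x)=f(x)+\sum_{i\notin Z}|g_i^Tx|$. Then

$$
J_0'(x^*;u)=\langle\nabla h(x^*),u\rangle+\|G_Zu\|_1,\qquad \nabla h(\hat x)+G_Z^T\hat q_Z=O(\varepsilon). \tag{2.7}
$$

Optimality gives $\nabla h(x^*)\perp\ker G_Z$. So in case I, compactness yields $J_0'(x^*;u)\gtrsim\|G_Zu\|$. In both cases I and II we have $\ker A\cap\ker G_Z=\{0\}$, since $J_0$ is locally affine, and hence constant, along any direction in this subspace.

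**LEMMA 2.1.** *Under (H2), $\operatorname{dist}(x,X^*)\lesssim\|\nabla J_\varepsilon(x)\|+\kappa$ for $x\in\Omega$.*

*Proof.* Put $s_i=\operatorname{sign}(g_i^Tx)$ if $|g_i^Tx|>\kappa$, and $s_i=0$ otherwise. Consider the following linear system in $(\xi,q)$:

$$
\nabla f(\xi)+G^Tq=0;\qquad q_i=s_i,\ \ s_ig_i^T\xi\ge0\ \ (s_i\ne0);\qquad g_i^T\xi=0,\ \ |q_i|\le1\ \ (s_i=0).
$$

Every solution has $\xi\in X^*$. By (2.3), the pair $(x,[\phi_\varepsilon'(g_i^Tx)]_i)$ violates the system by $O(\|\nabla J_\varepsilon(x)\|+\kappa)$.

If the system is consistent, Hoffman's theorem [10] bounds the distance to its solution set by a constant times the violation. If it is inconsistent, the least violation is the value of a linear program and is positive, so the claim follows from the boundedness of $\Omega$. There are finitely many such systems. $\square$

**LEMMA 2.2.** *Assume (H2) in cases II and III. The following hold with $v$ independent of $\varepsilon$.*

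(a) *In case I, $|\hat t_i|\lesssim\varepsilon$ for $i\in Z$.*

(b) *In case II, $|\hat t_i|\lesssim\kappa$ for $i\in Z$. There is $v$ with $G_Zv\ne0$ such that $|\hat t_i|\asymp\kappa$ whenever $i\in Z$ and $g_i^Tv\ne0$.*

(c) *In case III, there is $v\in\ker A\setminus\{0\}$ such that $|\hat t_i|\asymp1$ whenever $g_i^Tv\ne0$.*

*Proof.* (a) Multiply the second relation in (2.7) by $u=\hat x-x^*$. Convexity of $h$ and the bound $\hat q_i\hat t_i\ge|\hat t_i|-O(\varepsilon)$ give $J_0'(x^*;u)\lesssim\varepsilon$. Now use Remark 2.

(b) Lemma 2.1 gives $\|\hat x-x^*\|\lesssim\kappa$. Choose $v$ with $J_0'(x^*;v)=0$ and $G_Zv\neq0$. By (2.7),

$$
\sum_{i\in Z}\big(|g_i^Tv|-\hat q_i\,g_i^Tv\big)=O(\kappa).
$$

Thus $1-|\hat q_i|\lesssim\kappa$ whenever $i\in Z$ and $g_i^Tv\ne0$. By (2.3), this means $|\hat t_i|\gtrsim\kappa$.

(c) Both $Ax$ and $\|Gx\|_1$ are constant on $X^*$. Each $|g_i^Tx|$ is therefore affine on $X^*$, so $g_i^Tx$ does not take both signs there. Fix $x^\circ$ in the relative interior of $X^*$. Let $S$ be the support of $Gx^\circ$ and $s_i=\operatorname{sign}(g_i^Tx^\circ)$. For $i\notin S$, the function $g_i^Tx$ vanishes on $X^*$.

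Let $x'$ be the point of $X^*$ nearest to $\hat x$, and put $\tau_i=1-s_i\hat q_i>0$. The identities $\langle\nabla J_\varepsilon(\hat x),x^\circ-x'\rangle=0$, $Ax^\circ=Ax'$, and $\|Gx^\circ\|_1=\|Gx'\|_1$ yield

$$
\sum_{i\in S}\tau_i\big(|g_i^Tx^\circ|-|g_i^Tx'|\big)=0 .
$$

If $|g_i^Tx'|\ge|g_i^Tx^\circ|/2$, then $s_i\hat t_i\gtrsim1$, and so $\tau_i\lesssim\varepsilon^a$. Each remaining term of the sum is at least $\tau_i|g_i^Tx^\circ|/2$. Hence $\tau_i\lesssim\varepsilon^a$ for all $i\in S$, and (2.3) gives $|\hat t_i|\gtrsim1$ on $S$. Take for $v$ the difference of two distinct points of $X^*$. $\square$

### 2.2. Convergence analysis

**THEOREM 2.3.** *Assume (H1), and also (H2) in cases II and III. Let $\theta_{\rm m}$ be as in Table 1.1. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the multiplicative form satisfies the following.*

(i) $c\,\theta_{\rm m}\le1-\rho_{\rm m}\le C\theta_{\rm m}$.

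(ii) *For every $x^{(0)}\in B$ and $k\ge k_0:=\lceil C\log(1/\varepsilon)\rceil$,*

$$
J_\varepsilon(x^{(k)})-J_\varepsilon(\hat x)\le(1-c\,\theta_{\rm m})^{k-k_0}\big(J_\varepsilon(x^{(0)})-J_\varepsilon(\hat x)\big).
$$

(iii) *If the problem has an edge and $x^{(0)}=0$, then $J_\varepsilon(x^{(k)})-J_\varepsilon(\hat x)\ge c$ for all $k\le c\log(1/\varepsilon)$.*

*Proof.* We start with a scalar inequality.

**LEMMA 2.4.** *Let $\varepsilon\le\ell\le1$ and $|\tau|\lesssim\ell$. Under (H2), for all $t\in\mathbb R$,*

$$
\big(\phi_\varepsilon'(t)-\phi_\varepsilon'(\tau)\big)(t-\tau)\gtrsim\Big(\frac\varepsilon\ell\Big)^a\,\frac{(t-\tau)^2}{w_\varepsilon(t)} .
$$

*For $\ell=\varepsilon$, condition (H1) suffices.*

*Proof of Lemma 2.4.* Put $d=|t-\tau|$, $\omega=\varepsilon+|t|$, and $\Delta=|\phi_\varepsilon'(t)-\phi_\varepsilon'(\tau)|$. If $\omega\ge\ell$, then $d\lesssim\omega$. Integrating $\phi_\varepsilon''$ over the part of the segment within distance $\ell$ of $\tau$ gives

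$$
\Delta\gtrsim(\varepsilon/\ell)^a\min\{1,d/\ell\}\gtrsim(\varepsilon/\ell)^a\,d/\omega .
$$

For $\ell=\varepsilon$ this is the only case, and it uses only that $\phi''$ is positive and continuous.

If $\omega<\ell$, then $d\lesssim\ell$. Integrating within distance $\omega$ of $t$ and using $a\ge1$ gives

$$
\Delta\gtrsim(\varepsilon/\omega)^a\min\{1,d/\omega\}\gtrsim(\varepsilon/\omega)^a\,d/\ell\ge(\varepsilon/\ell)^a\,d/\omega.\qquad\square
$$

We return to the theorem. In cases I and II, let $U$ be a fixed closed ball around $x^*$ on which no $g_i^Tx$ with $i\notin Z$ vanishes. In case III, let $U=\mathbb R^n$. We claim that

$$
\langle\nabla J_\varepsilon(x),u\rangle\gtrsim\theta_{\rm m}\|u\|^2_{H_{\rm m}(x)},\qquad u=x-\hat x,\quad x\in U. \tag{2.8}
$$

The left side equals $\|u\|_M^2+\sum_i(\phi_\varepsilon'(g_i^Tx)-\hat q_i)\,g_i^Tu$, and all these terms are nonnegative. In case III, apply Lemma 2.4 with $\ell=1$ to every $i$. In cases I and II, the relation $\ker A\cap\ker G_Z=\{0\}$ gives, on $U$,

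$$
\|u\|^2_{H_{\rm m}(x)}\lesssim\|u\|_M^2+\sum_{i\in Z}\frac{(g_i^Tu)^2}{w_\varepsilon(g_i^Tx)} .
$$

By Lemma 2.2, we may apply Lemma 2.4 to each $i\in Z$, with $\ell=\varepsilon$ in case I and $\ell=\kappa$ in case II. This proves (2.8).

Letting $x\to\hat x$ along rays in (2.8) and using (2.6), we obtain $1-\rho_{\rm m}\gtrsim\theta_{\rm m}$. The reverse inequality is trivial in case I. In the other cases, insert the vector $v$ of Lemma 2.2 into (2.6) and use (2.3). In case II the numerator is $O(1)$ and the denominator is $\gtrsim1/\kappa$. In case III the numerator is $O(\varepsilon^a)$ and the denominator is $\gtrsim1$. This proves (i).

For $x\in U\setminus\{\hat x\}$, the Cauchy–Schwarz inequality, (2.8), and convexity give

$$
D(x)\ge\frac{\langle\nabla J_\varepsilon(x),u\rangle^2}{\|u\|^2_{H_{\rm m}(x)}}\gtrsim\theta_{\rm m}\big(J_\varepsilon(x)-J_\varepsilon(\hat x)\big).
$$

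Choose $\delta>0$ with $\{J_0\le J_0^*+2\delta\}\subset U$. By Proposition 2.5 below and Remark 1, all iterates with $k\ge CL$ lie in $U$. Now (2.5) gives (ii).

For (iii), let $x$ be an iterate, $x^+=F(x)$, and $p_i=g_i^Tx^+/w_\varepsilon(g_i^Tx)$. By (1.2), $G^Tp=-\nabla f(x^+)$, which is a bounded vector in the range of $G^T$. Hence

$$
\sum_i\frac{(g_i^Tx^+)^2}{w_\varepsilon(g_i^Tx)}=\langle G^Tp,x^+\rangle\lesssim\|Gx^+\|,
$$

and so $\|Gx^+\|\lesssim\varepsilon+\|Gx\|$. Starting from $0$, we get $\|Gx^{(k)}\|\le\sqrt\varepsilon$ for $k\le cL$. Since the problem has an edge, these iterates stay a fixed distance from $X^*$. Remark 1 then gives (iii). $\square$

REMARK 3. In case I, $\rho_{\rm m}$ has a limit. There is a unique $z\in\operatorname{ran}G_Z$ with $G_Z^T[\phi'(z_i)]_{i\in Z}=-\nabla h(x^*)$. With $Q(v)=\sum_{i\notin Z}(g_i^Tv)^2/|g_i^Tx^*|$, we show in section 6.2 that

$$
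\lim_{\varepsilon\to0}\rho_{\rm m}=\max\left\{\max_{0\ne v\in\ker G_Z}\frac{Q(v)}{\|v\|_M^2+Q(v)},\ \max_{0\ne d\in\operatorname{ran}G_Z}\frac{\sum_{i\in Z}(\sigma-\phi'')(z_i)d_i^2}{\sum_{i\in Z}\sigma(z_i)d_i^2}\right\}<1. \tag{2.9}
$$

A maximum over an empty set is taken to be zero.

### 2.3. The initial phase

This subsection uses only (H1), and it applies to every $y$.

**PROPOSITION 2.5.** *For every $\delta>0$ there is $C$ such that, for all small $\varepsilon$ and all $x^{(0)}\in B$, the multiplicative iterates satisfy $J_\varepsilon(x^{(k)})\le J_0^*+\delta$ whenever $k\ge CL$.*

The idea is that, during a longer stagnation, the dual variables defined below would approach $\pm1$ one after another. They would then certify that the iterates are nearly optimal.

For $x\in\Omega$, put

$$
t=Gx,\quad w_i=w_\varepsilon(t_i),\quad q_i=\frac{t_i}{w_i},\quad p_i=\frac{g_i^TF(x)}{w_i},\quad D_Y=\sum_{i\in Y}w_i(p_i-q_i)^2 .
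$$

Then $D=\|F(x)-x\|_M^2+D_{\{1,\dots,r\}}$ and $\nabla f(F(x))+G^Tp=0$. Together with (2.1) and (2.2), this gives

$$
\nabla f(x)+G^Tp=O(\sqrt D),\qquad |p_i-\operatorname{sign}t_i|\lesssim\sqrt{\frac{D_{\{i\}}}{|t_i|}}+\frac\varepsilon{|t_i|}\quad(t_i\ne0). \tag{2.10}
$$

**LEMMA 2.6.** *For every $\delta>0$ there is $\eta>0$ with the following property. If $\varepsilon$ is small, $x\in\Omega$, and $J_0(x)\ge J_0^*+\delta$, then $D\ge\eta$ or $\|p\|_\infty\ge1+\eta$. In particular, $D\gtrsim\varepsilon$.*

*Proof.* Let $\bar x\in X^*$. By convexity and (2.10),

$$
f(x)-f(\bar x)\le\langle p,G\bar x\rangle-\langle p,t\rangle+O(\sqrt D).
$$

Also $\langle p,t\rangle\ge\langle q,t\rangle-\sum_iw_i|p_i-q_i|\ge\|t\|_1-O(\varepsilon+\sqrt D)$. Hence

$$
\delta\le(\|p\|_\infty-1)\|G\bar x\|_1+O(\varepsilon+\sqrt D),
$$

which gives the alternative. The last assertion follows from $|q_i|\le1$ and $w_i\gtrsim\varepsilon$. $\square$

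**LEMMA 2.7.** *Fix $Y\subset\{1,\dots,r\}$ and $b\in\mathbb R^n$. There are $\eta',C>0$ such that $\|G_Y^Tp_Y-b\|\le\eta'$ implies*

$$
\big|\,\|t_Y\|_1-\langle b,x\rangle\big|\le C(D_Y+\varepsilon).
$$

*Proof.* For each $s\in\{-1,0,1\}^Y$, consider the distance from $b-G_Y^Ts$ to $\operatorname{span}\{g_i:i\in Y,\ s_i=0\}$. Choose $\eta'>0$ so that every nonzero distance exceeds $2\eta'$.

Now put $s_i=\operatorname{sign}t_i$ if $|t_i|>\Lambda(D_Y+\varepsilon)$, and $s_i=0$ otherwise. If the constant $\Lambda$ is large, (2.10) gives $\|\sum_{s_i\ne0}(p_i-s_i)g_i\|\le\eta'$. The distance associated with $s$ is then at most $2\eta'$, so it is zero. Thus $b-G_Y^Ts=\sum_{s_i=0}c_ig_i$, with coefficients depending only on $(Y,b,s)$. It follows that

$$
\|t_Y\|_1-\langle b,x\rangle=\sum_{s_i=0}(|t_i|-c_it_i)=O(D_Y+\varepsilon).\qquad\square
$$

**LEMMA 2.8.** *There are finite sets $\mathcal V\subset\mathbb R$ and $\mathcal G\subset\mathbb R^n$, independent of $\varepsilon$, such that for $x\in\Omega$ and $\gamma=(D+\varepsilon)^{1/3}$,*

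$$
\operatorname{dist}(\nabla f(x),\mathcal G)\lesssim\gamma,\qquad\operatorname{dist}(J_\varepsilon(x),\mathcal V)\lesssim\gamma^2 .
$$

*Proof.* For $s\in\{-1,0,1\}^r$, let $Y=\{i:s_i=0\}$, and let $P_Y$ be the orthogonal projector onto $\ker G_Y$. The solutions of

$$
G_Y\bar x=0,\qquad P_Y\big(\nabla f(\bar x)+G^Ts\big)=0 \tag{2.11}
$$

are the minimizers of the convex quadratic $f+\langle G^Ts,\cdot\rangle$ on $\ker G_Y$. If they exist, they share the minimum value $v_s$ and the gradient $\nabla f(\bar x)$. Let $\mathcal V$ and $\mathcal G$ collect these values and gradients. Both sets are nonempty, as $s=0$ shows. Since $\Omega$ is compact, we may assume that $\gamma$ is small.

Put $s_i=\operatorname{sign}t_i$ if $|t_i|>\gamma$, and $s_i=0$ otherwise. By (2.10),

$$
\nabla f(x)+G^Ts+G_Y^Tp_Y=O(\gamma).
$$

So $x$ satisfies (2.11) with residual $O(\gamma)$. There are finitely many such linear systems. For small $\gamma$, the system is therefore consistent and has a solution with $\|x-\bar x\|\lesssim\gamma$. This proves the first estimate.

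The vector $b=-\nabla f(\bar x)-G^Ts$ belongs to a fixed finite set. It satisfies $\langle b,\bar x\rangle=0$ and $G_Y^Tp_Y=b+O(\gamma)$. Expanding $f$ at $\bar x$ and using Lemma 2.7,

$$
J_0(x)=v_s+\|t_Y\|_1-\langle b,x\rangle+O(\gamma^2)=v_s+O(\gamma^2).
$$

Finally, $J_0(x)-J_\varepsilon(x)\lesssim\varepsilon L\lesssim\gamma^2$. $\square$

*Proof of Proposition 2.5.* Suppose that the claim fails. Then there is a sequence $\varepsilon\to0$, with starting points in $B$ and integers $K$, such that $K/L\to\infty$ and $J_\varepsilon(x^{(k)})>J_0^*+\delta$ for $0\le k\le K$. Asymptotic symbols now refer to this sequence and are uniform in $k$. We pass to subsequences freely. A *window* is an interval of integers in $[0,K)$ of length $\gtrsim K$. Write $D_k=D(x^{(k)})$.

We say that $Y$ has property (P) if there are a fixed vector $b$, fixed signs $s_i\in\{-1,1\}$ for $i\notin Y$, and a window $I$ such that

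$$
\max_{k\in I}D_k=o(1),\qquad\sum_{k\in I}\Big(\|G_Y^Tp_Y^{(k)}-b\|^2+\sum_{i\notin Y}|p_i^{(k)}-s_i|^2\Big)=O(1/K). \tag{P}
$$

We show that $\{1,\dots,r\}$ has property (P). We then show that every set with property (P) is nonempty and retains it after the removal of a suitable index. These two facts contradict each other.

*Step 1: the full index set.* By Lemmas 2.6 and 2.8,

$$
\alpha_k:=\operatorname{dist}(J_\varepsilon(x^{(k)}),\mathcal V)\lesssim D_k^{2/3}.
$$

The points of $\mathcal V$ and the midpoints between consecutive ones cut $\mathbb R$ into finitely many intervals. The cost decreases, so it stays in one of them throughout some window. On that window, $\alpha_k$ is bounded and strictly monotone, and (2.5) gives $|\alpha_{k+1}-\alpha_k|\gtrsim\alpha_k^{3/2}$.

Except at an endpoint where $\alpha_k$ might vanish, the positive monotone sequence $\alpha_k^{-1/2}$ therefore changes by $\gtrsim1$ at each step. Hence $\alpha_k\lesssim K^{-2}$ on the middle third $I$ of the window. By (2.5) and Hölder's inequality,

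$$
\sum_{k\in I}D_k\lesssim K^{-2},\qquad\sum_{k\in I}D_k^{2/3}\lesssim K^{1/3}K^{-4/3}=K^{-1}.
$$

On $I$, the gradient $\nabla f(x^{(k)})$ is within $O(D_k^{1/3})=o(1)$ of $\mathcal G$, and it moves by $O(\sqrt{D_k})$ at each step. Its nearest point in $\mathcal G$ is thus constant on $I$, and fixed along a subsequence. Call this point $-b$. Then (2.10) gives (P).

*Step 2: an energy for the remaining indices.* Let $Y$ have property (P). On $I$ we have $|p_i^{(k)}|=1+o(1)$ for $i\notin Y$. By Lemma 2.6, at each $k\in I$ some $i\in Y$ has $|p_i^{(k)}|\ge1+\eta$. So $Y$ is nonempty, and

$$
d_k:=D_Y(x^{(k)})\gtrsim\varepsilon\qquad(k\in I). \tag{2.12}
$$

Property (P) also shows that $b\in\operatorname{ran}G_Y^T$, since this subspace is closed. Define

$$
e_k=\|G_Y^Tp_Y^{(k)}-b\|,\qquad\mu_k=\sum_{i\in Y}\big(\varepsilon+|t_i^{(k)}|\big),\qquad\Psi_k=\sum_{i\in Y}\phi_\varepsilon(t_i^{(k)})-\langle b,x^{(k)}\rangle .
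$$

Lemma 2.7 and (2.2) give $|\Psi_k|\lesssim d_k+\varepsilon L$. Since $t_i^{(k+1)}-t_i^{(k)}=w_i^{(k)}(p_i^{(k)}-q_i^{(k)})$, we have

$$
\|t_Y^{(k+1)}-t_Y^{(k)}\|\lesssim\sqrt{\mu_kd_k},\qquad\Big|\sqrt{\varepsilon+|t_i^{(k+1)}|}-\sqrt{\varepsilon+|t_i^{(k)}|}\,\Big|\lesssim\sqrt{d_k}\quad(i\in Y). \tag{2.13}
$$

By (2.4), and because $G_Y^Tp_Y^{(k)}-b\in\operatorname{ran}G_Y^T$,

$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\le\langle G_Y^Tp_Y^{(k)}-b,\,x^{(k+1)}-x^{(k)}\rangle-\tfrac12d_k\\
&\le Ce_k\sqrt{\mu_kd_k}-\tfrac12d_k\le C^2e_k^2\mu_k-\tfrac14d_k .
\end{aligned} \tag{2.14}
$$

*Step 3: hole filling.* Let $\bar k$ be a central index of $I$. Put $\mu=\mu_{\bar k}$ and $E_j=\sum_{|k-\bar k|\le j}d_k$. By (2.13), $\mu_k\lesssim\mu+jE_j$ for $|k-\bar k|\le j$.

Sum (2.14) over $\bar k-j\le k<\bar k+j$, and use $\sum_Ie_k^2\lesssim1/K$ and the bound on $|\Psi_{\bar k\pm j}|$. For $1\le j\le|I|/3$, we obtain a constant $C_1\ge1$ with

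$$
E_j\le C_1\big(E_j-E_{j-1}+\varepsilon L+\mu/K+jE_j/K\big).
$$

Choose an integer $N\asymp K$ with $2N\le\min\{|I|/3,\,K/(2C_1)\}$. For $j\le2N$, the last term can be absorbed on the left. With $R=2C_1(\varepsilon L+\mu/K)$, this gives

$$
E_{j-1}-R\le\Big(1-\frac1{2C_1}\Big)(E_j-R).
$$

By (2.5), $E_{2N}=O(1)$. Iterating from $j=2N$ down to $j=N+1$ and using $K/L\to\infty$, we find $E_N\le R+o(\varepsilon)$. On the other hand, (2.12) gives $E_N\gtrsim K\varepsilon$, so $\varepsilon L=o(E_N)$. Therefore

$$
E_N\lesssim\mu/K,\qquad\varepsilon\lesssim\mu/K^2. \tag{2.15}
$$

*Step 4: removal of an index.* Choose $i\in Y$, fixed along a subsequence, with $\varepsilon+|t_i^{(\bar k)}|\ge\mu/r$. Let $I'=\{k:|k-\bar k|\le\lambda N\}$, where $\lambda\in(0,1)$ is a constant. By (2.13) and (2.15), the variation of $(\varepsilon+|t_i^{(k)}|)^{1/2}$ on $I'$ is

$$
O\big(\sqrt{\lambda NE_N}\big)=O\big(\sqrt{\lambda\mu}\big).
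$$

For small $\lambda$, it follows that $|t_i^{(k)}|\asymp\mu$ on $I'$. There, $t_i^{(k)}$ changes by $O(\sqrt{\mu d_k})=o(\mu)$ at each step. So it has a constant sign $s_i$, which we may take fixed along the sequence. By (2.10) and (2.15),

$$
\sum_{k\in I'}|p_i^{(k)}-s_i|^2\lesssim\frac{E_N}\mu+\frac{K\varepsilon^2}{\mu^2}\lesssim\frac1K .
$$

Thus $Y\setminus\{i\}$ has property (P), with vector $b-s_ig_i$ and window $I'$. This is the required contradiction. $\square$

## 3. The additive form

### 3.1. Preliminary facts

Relations (2.5) and (2.6) hold for this form as well. We need one more estimate.

**LEMMA 3.1.** *Assume (H2) in cases II and III. For $x\in\Omega$,*

$$
\|\nabla J_\varepsilon(x)\|\gtrsim(\theta_{\rm a}/\varepsilon)\,\|x-\hat x\| .
$$

*Proof.* Put $u=x-\hat x$. In case I, (2.8) gives $\langle\nabla J_\varepsilon(x),u\rangle\gtrsim\|u\|^2$ on a ball of fixed radius around $\hat x$. The radial derivative is nondecreasing along rays from $\hat x$, so the estimate extends to the bounded set $\Omega$.

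In case II, Lemma 2.1 gives the claim when $\|\nabla J_\varepsilon(x)\|\ge\kappa$. Otherwise, the same lemma places the segment $[\hat x,x]$ within $O(\kappa)$ of $x^*$. On this segment, (2.3) gives $\phi_\varepsilon''\gtrsim1$ in the terms with $i\in Z$. Hence $\nabla^2J_\varepsilon\gtrsim I$ there, by Remark 2.

In case III, (2.3) gives $\nabla^2J_\varepsilon\gtrsim\varepsilon^aI$ throughout $\Omega$. $\square$

### 3.2. Convergence analysis

**THEOREM 3.2.** *Make the assumptions of Theorem 2.3, and suppose that the problem has an edge. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the additive form satisfies the following.*

(i) $c\,\theta_{\rm a}\le1-\rho_{\rm a}\le C\theta_{\rm a}$.

(ii) *For every $x^{(0)}\in B$ and $k\ge0$,*

$$
J_\varepsilon(x^{(k)})-J_\varepsilon(\hat x)\le(1-c\,\theta_{\rm a})^k\big(J_\varepsilon(x^{(0)})-J_\varepsilon(\hat x)\big).
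$$

(iii) *If $x^{(0)}=0$, then $J_\varepsilon(x^{(k)})-J_\varepsilon(\hat x)\ge c$ for all $k\le c/\varepsilon$.*

*Proof.* Since $\|H_{\rm a}\|\lesssim1/\varepsilon$, Lemma 3.1 and convexity give

$$
D(x)\gtrsim\varepsilon\|\nabla J_\varepsilon(x)\|^2\gtrsim\theta_{\rm a}\big(J_\varepsilon(x)-J_\varepsilon(\hat x)\big).
$$

With (2.5), this proves (ii).

Letting $x\to\hat x$ in Lemma 3.1 gives $\nabla^2J_\varepsilon(\hat x)\gtrsim(\theta_{\rm a}/\varepsilon)I$, and hence the lower bound in (i). For the upper bound in cases I and II, insert $u=x^*$ into (2.6). The numerator is $O(1)$ because $G_Zx^*=0$, and the denominator is $\gtrsim1/\varepsilon$ because $Gx^*\ne0$. In case III, the vector $v$ of Lemma 2.2(c) gives a numerator $O(\varepsilon^a)$ and a denominator $\gtrsim1/\varepsilon$.

For (iii), note that $\nabla J_\varepsilon(x^{(k)})$ and $M(x^{(k+1)}-x^{(k)})$ are bounded. By (1.2) and (1.3), $\|G(x^{(k+1)}-x^{(k)})\|\lesssim\varepsilon$. So $\|Gx^{(k)}\|\lesssim k\varepsilon$, and the iterates stay a fixed distance from $X^*$ for $k\le c/\varepsilon$. Remark 1 completes the proof. $\square$

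## 4. Extension and comparison of the two forms

### 4.1. Isotropic regularization

Replace each $g_i^T$ by a matrix $G_i$, and let $|\cdot|$ denote the Euclidean norm of a block. The regularizers in $J_\varepsilon$ and $J_0$ become $\sum_i\phi_\varepsilon(|G_ix|)$ and $\sum_i|G_ix|$, and

$$
H_{\rm m}(x)=M+\sum_i\frac{G_i^TG_i}{w_\varepsilon(|G_ix|)} .
$$

This includes lagged diffusivity for isotropic total variation.

**THEOREM 4.1.** *In this setting, assume (H1) and let $A$ be injective. For almost every $y$, statements (i) and (ii) of Theorem 2.3 hold with $\theta_{\rm m}=1$.*

*Proof.* For each index set $Y$, let $x_Y$ minimize $J_0$ on $\ker G_Y$, and let $\mathcal V$ now be the finite set of values $J_0(x_Y)$.

By [7, Corollary 3.5], for almost every linear perturbation of a proper convex function, zero lies in the relative interior of the subdifferential at any minimizer. Apply this on each $\ker G_Y$, noting that $y\mapsto P_YA^Ty$ maps onto that subspace. For almost every $y$, we obtain, for all $Y$,

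$$
u\in\ker G_Y,\quad J_0'(x_Y;u)=0\quad\Longrightarrow\quad G_iu=0\ \text{ whenever }G_ix_Y=0. \tag{4.1}
$$

Indeed, the relative interior condition forces $J_0'(x_Y;-u)=0$ as well, and the two derivatives add up to $2\sum_{i:G_ix_Y=0}|G_iu|$. Fix such a $y$. Taking $Y=\emptyset$ shows that $x^*$ is nondegenerate.

Relations (2.5), (2.6), and (2.10), Remark 1, and Lemmas 2.2(a) and 2.6 hold with the same proofs, with block norms and $\operatorname{sign}t_i=t_i/|t_i|$. The Hessian of $\phi(|\cdot|)$ is continuous and positive definite. For $|\tau|\lesssim\varepsilon$, the vector analogue of the left side in Lemma 2.4 is therefore

$$
\gtrsim\min\{|t-\tau|^2/\varepsilon,\ |t-\tau|\}\gtrsim|t-\tau|^2/w_\varepsilon(|t|).
$$

Hence (2.8) holds with $\theta_{\rm m}=1$, and it remains to replace Proposition 2.5. We claim that

$$
D\gtrsim\varepsilon+\operatorname{dist}(J_0(x),\mathcal V)\qquad\text{for }x\in\Omega\text{ with }J_0(x)\ge J_0^*+\delta. \tag{4.2}
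$$

We know that $D\gtrsim\varepsilon$. If (4.2) fails, there is a sequence with $\varepsilon\to0$, $x\to\bar x$, and $D=o(\operatorname{dist}(J_0(x),\mathcal V))$. Put

$$
Y=\{i:G_i\bar x=0\},\qquad h_Y=f+\sum_{i\notin Y}|G_i\,\cdot\,|,\qquad\mu=\|G_Yx\| .
$$

By (2.10),

$$
\nabla h_Y(x)+G_Y^Tp_Y=O(\sqrt D). \tag{4.3}
$$

Projecting onto $\ker G_Y$ shows that $\bar x=x_Y$. Since $h_Y$ is strongly convex and smooth near $\bar x$, it also shows that $\|x-\bar x\|\lesssim\mu+\sqrt D$. Thus $|J_0(x)-J_0(\bar x)|\lesssim\mu+D$. Consequently $D=o(\mu)$, and so $\varepsilon=o(\mu)$.

Along a subsequence, $G_Yx/\mu\to G_Yu\ne0$ for some $u$. Let $Y'=\{i\in Y:G_iu=0\}$. For $i\in Y\setminus Y'$, (2.10) gives $p_i\to G_iu/|G_iu|$. By (4.3), the subgradient

$$
\xi=\nabla h_Y(\bar x)+\sum_{i\in Y\setminus Y'}\frac{G_i^TG_iu}{|G_iu|}\in\partial J_0(\bar x)
$$

is orthogonal to $\ker G_{Y'}$. Hence $\bar x=x_{Y'}$ and $J_0'(\bar x;u)=\langle\xi,u\rangle=0$. This contradicts (4.1) and proves (4.2).

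Consider the iterates with $J_\varepsilon>J_0^*+\delta$, and let $C$ be a large constant. Each step lowers the cost by $\gtrsim\varepsilon$, so only $O(L)$ of them have cost within $C\varepsilon L$ of $\mathcal V$. At the others, (4.2) and Remark 1 give a decrease $\gtrsim\operatorname{dist}(J_\varepsilon,\mathcal V)$. Each of the $O(L)$ dyadic ranges of this distance therefore contains $O(1)$ iterates. This gives the conclusion of Proposition 2.5. $\square$

### 4.2. Comparison of the rates

We return to (1.1). Let $\nu^2$ be the least eigenvalue of $A^TA$. In our notation, Theorem 2.3 of [14] states that

$$
\rho_{\rm m}\le\frac{\beta\phi''(0)\|G\|^2}{2\varepsilon\nu^2+\beta\phi''(0)\|G\|^2}\ \max_i\big(1-\phi_\varepsilon''(\hat t_i)w_\varepsilon(\hat t_i)\big).
$$

Assume (H2) and an edge. By (2.3), the distance from this bound to one has order $\varepsilon$ if $A$ is injective, and order $\varepsilon^a$ otherwise. The bound therefore has the correct order only in case III.

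For example, take $n=r=1$, $A=G=1$, $\beta=2$, and $\phi(s)=\sqrt{1+s^2}-1$. If $|y|>1$, the bound tends to one, whereas (2.9) gives $\rho_{\rm m}\to1/|y|$. If $|y|=1$, we are in case II and $1-\rho_{\rm m}\asymp\varepsilon^{2/3}$. Case III occurs for a three-sample signal with first differences, when only the two end samples are observed and they differ by more than $\beta$.

The two forms already separate at a fixed accuracy.

**COROLLARY 4.2.** *Assume (H1), and suppose that the problem has an edge. Fix a sufficiently small $\delta>0$. As $\varepsilon\to0$, the number of iterations needed to ensure $J_\varepsilon(x^{(k)})-J_\varepsilon(\hat x)\le\delta$ for all $x^{(0)}\in B$ has order $\log(1/\varepsilon)$ for the multiplicative form and order $1/\varepsilon$ for the additive form.*

*Proof.* The lower bounds are parts (iii) of Theorems 2.3 and 3.2, whose proofs use only (H1). The multiplicative upper bound follows from Proposition 2.5 and Remark 1. For the additive form, a gap larger than $\delta$ implies $\|\nabla J_\varepsilon\|\gtrsim\delta$ by convexity. Each such step lowers the cost by $\gtrsim\varepsilon\delta^2$. $\square$

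## 5. Concluding remarks

Under (H1) and (H2), and given an edge for the additive form, the order of $1-\rho$ for both HQ forms is determined by the uniqueness and nondegeneracy of the unsmoothed minimizer. In all three cases, $(1-\rho_{\rm m})/(1-\rho_{\rm a})$ tends to infinity. These results count iterations. A multiplicative step remains the more expensive one, as emphasized in [14].

Our constants are not claimed to be uniform in the data or the dimension, and the constant in Proposition 2.5 is not explicit. For $\log\cosh$ we determine the order of $1-\rho$ only in case I. The Huber potential does not satisfy (H1), and the exceptional data in the isotropic setting are not treated.

## 6. Appendix

### 6.1. The degenerate data

In case II, choose $u$ with $J_0'(x^*;u)=0$ and $G_Zu\ne0$. Put $Y=\{i\in Z:g_i^Tu=0\}$. Let $s_i=\operatorname{sign}(g_i^Tx^*)$ for $i\notin Z$ and $s_i=\operatorname{sign}(g_i^Tu)$ for $i\in Z$.

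Optimality gives $\nabla h(x^*)=-G_Z^Tq$ for some $q$ with $\|q\|_\infty\le1$. The equality $J_0'(x^*;u)=0$ forces $q_i=s_i$ on $Z\setminus Y$. Hence $\nabla f(x^*)+G^Ts\perp\ker G_Y$.

Next, $Au\notin A\ker G_Z$. Otherwise, subtracting an element of $\ker G_Z$ from $u$ would give a nonzero direction in $\ker A$ with zero directional derivative. Then $J_0$ would be constant on a segment starting at $x^*$, contrary to uniqueness.

We may therefore choose $v\in\ker G_Y$, depending only on $(Y,Z)$, such that $Av$ is nonzero and orthogonal to $A\ker G_Z$. Since $x^*\in\ker G_Z$, we obtain

$$
2\langle y,Av\rangle=\beta s^TGv .
$$

There are finitely many triples $(Y,Z,s)$, so the data in case II lie in finitely many hyperplanes.

### 6.2. Proof of (2.9)

By Lemma 2.2(a), $\hat t_Z/\varepsilon$ is bounded. By (2.7), each of its limit points $z\in\operatorname{ran}G_Z$ solves $G_Z^T[\phi'(z_i)]_{i\in Z}=-\nabla h(x^*)$. Two solutions $z,z'$ in $\operatorname{ran}G_Z$ satisfy $\sum_i(\phi'(z_i)-\phi'(z_i'))(z_i-z_i')=0$, so they coincide. Thus $\hat t_Z/\varepsilon\to z$.

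In (2.6), substitute $u=v+\sqrt\varepsilon\,v'$ with $v\in\ker G_Z$ and $v'\perp\ker G_Z$, and put $d=G_Zv'$. As quadratic forms in $(v,v')$, the numerator and denominator converge to

$$
\|v\|_M^2+\sum_{i\in Z}\phi''(z_i)d_i^2\qquad\text{and}\qquad\|v\|_M^2+Q(v)+\sum_{i\in Z}\sigma(z_i)d_i^2 .
$$

Both limits are block diagonal, and both are positive definite by Remark 2. The minimum of the quotient thus converges to the smaller of the two block minima, which is positive. This is (2.9).
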